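# Approximation schemes for lot sizing with a carbon emission constraint on every delivery

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot sizing; Carbon footprint; Dynamic programming; Approximation scheme; Complexity

## Abstract

We study the uncapacitated single-item multi-sourcing lot-sizing problem in which the goods delivered in each period must meet a limit on their average carbon emission. Lots supplied in different periods may be mixed. Setup costs and linear supplying and holding costs are nonnegative and may vary arbitrarily over time. When the limit changes a bounded number of times, we give a polynomial-time approximation scheme that meets every limit exactly, for any number of modes. Unless P = NP, no fully polynomial scheme exists, even with a constant limit, two time-dependent modes and no holding cost. For arbitrary limits, the same dynamic program gives an approximation scheme running in quasi-polynomial time.

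## 1. Introduction

A carbon footprint printed on a package is a statement about the goods that the customer receives. A company can honor it by keeping a low-emission lot in stock and mixing it with cheaper lots supplied later. One setup then helps many deliveries to comply, each time with a different partner. This paper asks how well such plans can be computed.

Early lot-sizing models limit the total emission over the horizon. Benjaafar et al. [6] study such a cap, Retel Helmrich et al. [13] give a fully polynomial-time approximation scheme (FPTAS) for it, and Gruson et al. [9] treat a two-level version heuristically.

Absi et al. [1], motivated in part by product labels, introduce limits per unit of product. Their periodic constraint compensates emissions among the orders of a single period and is polynomially solvable. Their cumulative, global and rolling constraints allow compensation between periods and are NP-hard. Fixed emissions are added to the periodic model in [2].

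All four constraints of [1] apply to orders. The last three allow an individual delivery to exceed the limit. When the limit is tightened in stages, as anticipated in [1], even the periodic constraint allows stock ordered under an old limit to be delivered under a new one. We therefore impose the limit on each delivery. Related models that combine lot sizing and blending have been studied through mixed-integer formulations [7]. We know of no approximation guarantee for them.

Our contribution is threefold. Let $T$ be the number of periods and $M$ the number of modes. A *stage* is a maximal interval of periods with the same limit.

- With $L$ stages, a solution of cost at most $1+\varepsilon$ times the optimum can be found in time $(MT)^{O(L\varepsilon^{-1}\log(1/\varepsilon))}$ (Theorem 1). For fixed $L$, this is a polynomial-time approximation scheme (PTAS).
- Unless P = NP, there is no FPTAS, even with one stage and two time-dependent modes (Theorem 2).
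- With arbitrary limits, the ratio $1+\varepsilon$ can be reached in quasi-polynomial time (Theorem 3). This case also covers storage emissions and customer-specific limits.

No limit is ever relaxed. The difficulty is that arbitrarily many lots, both above and below the limit, may be waiting in stock for later use. We show that their uses form a planar structure. This structure can encode planar vertex cover, but with few stages it becomes shallow after a change that costs only a factor $1+\varepsilon$. The decomposition of shallow planar graphs goes back to Robertson and Seymour [14] and Baker [4]. Our dynamic program over regions and the separator argument of Section 6 follow ideas of Adamaszek and Wiese [3], Har-Peled [10] and Mustafa et al. [12].

Section 2 gives the model and Section 3 the algorithm. Sections 4, 5 and 6 prove the three theorems, and Section 7 lists open questions.

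## 2. Mathematical programming model

As in [1], a mode combines a production facility and a means of transportation. A *lot* is a pair formed by a mode and a period, so there are $MT$ lots. Backlogging is not allowed. All data are rational, and demands and costs are nonnegative.

**Parameters:**

- $d_t$: demand in period $t$.
- $h_t$: cost of holding one unit at the end of period $t$.
- $E_t$: limit on the average emission of the units delivered in period $t$.
- $t(i)$: period in which lot $i$ is supplied, or *released*.
- $f_i,\ p_i,\ e_i$: setup cost, unit cost and unit emission of lot $i$.

**Variables:**

- $x_{it}$: quantity of lot $i$ delivered in period $t\ge t(i)$.
- $y_i$: equal to 1 if lot $i$ is *open*, that is, its setup is paid, and 0 otherwise.

Let $H_t=\sum_{s<t}h_s$, and call $\pi_i=p_i-H_{t(i)}$ the *price* of lot $i$. The Uncapacitated Lot-Sizing problem with the Delivery Carbon emission constraint (ULS-DC) is:

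$$\min\ \sum_i f_iy_i+\sum_i\sum_{t\ge t(i)}(\pi_i+H_t)x_{it}\tag{1}$$

$$\text{s.t.}\quad\sum_{i:\,t(i)\le t}x_{it}=d_t,\qquad t=1,\dots,T,\tag{2}$$

$$\sum_{i:\,t(i)\le t}(e_i-E_t)x_{it}\le0,\qquad t=1,\dots,T,\tag{3}$$

$$0\le x_{it}\le d_ty_i,\qquad y_i\in\{0,1\}.\tag{4}$$

Following [1], lot $i$ is *ecological* in period $t$ if $e_i\le E_t$. An instance is feasible exactly when every period with positive demand has a released ecological lot. We assume this throughout.

### 2.1. Comparison with the periodic constraint

With a constant limit, every solution that satisfies the periodic constraint of [1] yields a solution of ULS-DC of no greater cost, since each order is already a compliant mix.

The saving can be of order $T$. Take unit demands, $h_t=E_t=1$ and zero unit costs. One mode has setup cost 1 and emission 0. The other has setup cost 0 and emission $1+T^{-2}$. Under the periodic constraint, each period pays a setup or takes its unit from stock, so the cost is at least $T$. In ULS-DC, one ecological lot of size $1/T$ can contribute $T^{-2}$ to every delivery, for a total cost of at most 2.

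### 2.2. Conventions and extensions

In the algorithms, we delete the periods without demand and release their lots in the next remaining period, if any. The values $\pi_i$ and $H_t$ are kept. Thus $d_t>0$, and

$$\pi_i+H_t\ge0\qquad\text{whenever }t\ge t(i).\tag{5}$$

Arbitrary limits capture two extensions. First, suppose that storing a unit from period 1 to period $t$ emits $\Theta_t$, additively over periods. It suffices to replace $e_i$ by $e_i-\Theta_{t(i)}$ and $E_t$ by $E_t-\Theta_t$. Second, customers with different limits in the same period can be placed in consecutive periods with no holding cost between them.

## 3. The uncapacitated single-item lot-sizing problem with the delivery carbon emission constraint

### 3.1. ULS-DC problem analysis

Let $z_t(P)$ be the least unit cost of a compliant delivery in period $t$ from the released lots of a set $P$, or $+\infty$ if there is none. Write $f(P)=\sum_{i\in P}f_i$.

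For the analysis, fix the set $S$ of open lots of an optimal solution. We may assume that their points $(e_i,\pi_i)$ are distinct, since a later duplicate can be closed. Define

$$Q_t=\operatorname{conv}\{(e_i,\pi_i):i\in S,\ t(i)\le t\}+\mathbb R_+^2 .$$

A released lot of $S$ is *alive* in period $t$ if its point is a vertex of $Q_t$. Among the lots alive in $t$, let $v_t$ be the ecological one of largest emission. Let $u_t$ be the non-ecological one of smallest emission, if it exists. An undefined $u_t$ is omitted from the sets below.

**Property 1.**

(a) *Each lot is alive during an interval, possibly empty, that starts at its release.*

(b) *Lots alive in the same period have distinct emissions, and their prices strictly decrease as their emissions increase.*

(c) *Let $\zeta_t=\min\{\pi:(E_t,\pi)\in Q_t\}$. Then $z_t(S)=z_t(\{u_t,v_t\})=\zeta_t+H_t$, and $\zeta_t$ is non-increasing within a stage.*

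**Proof.** The sets $Q_t$ increase with $t$, and a non-extreme point of a convex set is non-extreme in any larger one. This gives (a) and the monotonicity in (c). No vertex of $Q_t$ dominates another, which gives (b).

The cheapest compliant mix has price $\zeta_t$ by the definition of $Q_t$. The point $(E_t,\zeta_t)$ lies on the edge from $v_t$ to $u_t$, or on the horizontal ray from $v_t$ if $u_t$ does not exist. □

An *assignment* gives each period $t$ a set $P_t$ of at most two lots with $z_t(P_t)<\infty$. These lots are *used* in $t$. For a set $X$ of periods, with complement $\bar X$, let

$$U(X)=\bigcup_{t\in X}P_t,\qquad C(X)=\sum_{t\in X}d_tz_t(P_t),\qquad \partial X=U(X)\cap U(\bar X).$$

The cost of the assignment is $f(U(\mathcal T))+C(\mathcal T)$, where $\mathcal T$ is the whole horizon.

### 3.2. A dynamic program for the ULS-DC problem

Choose at most $K$ thresholds on $t$ and at most $K$ thresholds on $E_t$. They divide the periods into at most $(K+1)^2$ classes. Any union of such classes is called a *$K$-region*.

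A state consists of a nonempty $K$-region $X$ and a set $W$ of at most $K$ lots whose setups are already paid. We set

$$G(\{t\},W)=\min_{|P|\le2}\{f(P\setminus W)+d_tz_t(P)\},\tag{6}$$

and, for $|X|\ge2$,

$$G(X,W)=\min\{f((W_1\cup W_2)\setminus W)+G(X_1,W_1)+G(X_2,W_2)\}.\tag{7}$$

The minimum in (7) is over all pairs of states such that $X_1$ and $X_2$ partition $X$.

Opening every lot paid for in the recursion gives a feasible solution of cost at most $G(\mathcal T,\emptyset)$. The computation takes time $2^{O(K^2)}(MT)^{O(K)}$. If only thresholds on $t$ are allowed, it takes time $(MT)^{O(K)}$. Running times omit a factor polynomial in the encoding length.

**Lemma 1.** *Consider an assignment. Suppose that $\mathcal T$ can be split in two recursively, down to single periods, so that every set $X$ obtained is a $K$-region with $|\partial X|\le K$. Then $G(\mathcal T,\emptyset)$ is at most the cost of the assignment.*

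**Proof.** We show that $G(X,\partial X)\le f(U(X)\setminus\partial X)+C(X)$. For a single period, this follows from (6). If $X$ is split into $X_1$ and $X_2$, then $U(X)\setminus\partial X$ is the disjoint union of

$$U(X_1)\setminus\partial X_1,\qquad U(X_2)\setminus\partial X_2,\qquad(\partial X_1\cup\partial X_2)\setminus\partial X.$$

Induction and (7) give the inequality. Finally, $\partial\mathcal T=\emptyset$. □

## 4. The ULS-DC problem with a limit that changes in stages

Fix $0<\varepsilon\le1/2$ and let $q=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$. We construct a near-optimal assignment to which Lemma 1 applies with $K=O(Lq)$.

The idea is that, while a non-ecological lot stays alive, its price is a floor for $\zeta_t$. As $\zeta_t$ approaches this floor, the old ecological lots still to be used become nearly interchangeable, and one of them can replace the others.

### 4.1. A near-optimal assignment

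**Blocks.** We divide each stage into blocks, from left to right. Suppose that a block starts in period $a$. If $u_a$ does not exist, the block is $\{a\}$. Otherwise, it ends in the last period $b$ of the stage such that $u_b$ exists and is released by $a$. We call $o=u_b$ the *owner* of the block.

The owner is alive throughout its block. For every $t$ in the block, $u_t$ therefore exists and $\pi_o\le\pi_{u_t}<\zeta_t$. The *gap* $g_t=\zeta_t-\pi_o$ is non-increasing in the block, and (5) gives

$$0<g_t\le z_t(S).\tag{8}$$

**Phases.** We divide each block into phases. A new phase starts as soon as the gap is smaller than $1-\varepsilon$ times its value at the start of the current phase. A block without an owner is a single phase.

Number all phases consecutively. When a phase $k$ appears in $u_k$, $v_k$, $g_k$, $Q_k$, $\zeta_k$, "alive at $k$" or "released by $k$", it stands for its first period. If phases $k-q$ and $k$ lie in the same block, then

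$$g_k\le(1-\varepsilon)^qg_{k-q}\le\varepsilon g_{k-q}.\tag{9}$$

**Replacement.** Phase $k$ is *late* if $k-q$ lies in the same block and $v_k$ is released by $k-q$. Its *candidates* are then the lots $v_m$, with $m\ge k$ in this block, that are released by $k-q$. They include $v_k$ and are all alive at $k$.

Let $w_k$ be the candidate of smallest emission if $k$ is late, and let $w_k=v_k$ otherwise. We assign $P_t=\{u_k,w_k\}$ to every period $t$ of phase $k$.

**Lemma 2.** *This assignment costs at most $(1-\varepsilon)^{-2}$ times the optimum.*

**Proof.** Only lots of $S$ are used, and blocks without an owner are unchanged. Consider a phase $k$ in a block with owner $o$ and limit $E$. Measure prices from the floor by setting $c_i=\pi_i-\pi_o$. We first show that $\{u_k,w_k\}$ has a compliant mix of price $\xi\le g_k/(1-\varepsilon)$ on this scale.

This is clear if $w_k=v_k$. Otherwise $k$ is late. Write $u=u_k$, $v=v_k$ and $w=w_k$. Since $v$ is alive and ecological at $k-q$, (9) gives

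$$c_v\ge g_{k-q}\ge g_k/\varepsilon.$$

In particular $c_v>g_k$, so $e_w<e_v<E$.

We have $w=v_m$ for a later phase $m$ of the block. The point of $v$ belongs to $Q_m$, so it lies on or above the segment from $w$ to $(E,\zeta_m)$. As $\zeta_m>\pi_o$, it follows that

$$\frac{c_w}{E-e_w}\le\frac{c_v}{E-e_v}.$$

Let $\xi\ge0$ be the price of the mix of $u$ and $w$ with emission exactly $E$. Then

$$\frac{\xi-c_u}{e_u-E}=\frac{c_w-\xi}{E-e_w}\le\frac{c_v}{E-e_v}\le\frac1{1-\varepsilon}\cdot\frac{c_v-g_k}{E-e_v}=\frac1{1-\varepsilon}\cdot\frac{g_k-c_u}{e_u-E}.$$

Since $c_u\ge0$, this yields $\xi\le g_k/(1-\varepsilon)$.

For a period $t$ of phase $k$, we have $g_k\le g_t/(1-\varepsilon)$. The unit cost of the mix in period $t$ is $z_t(S)+\xi-g_t$. By (8), this is at most $(1-\varepsilon)^{-2}z_t(S)$. □

In the rest of this section, "used" refers to the new assignment. The *span* of a lot is the interval of phases from its first use to its last use. A lot is alive at every phase of its span.

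**Lemma 3.**

(a) *If $k$ lies in the span of lot $i$, then $e_i$ is not strictly between $e_{w_k}$ and $e_{u_k}$, where $e_{u_k}=+\infty$ if $u_k$ does not exist.*

(b) *At most $q+1$ lots used before phase $k$ occur as $w_m$ with $m\ge k$ in the block of $k$.*

(c) *If a block is not the first of its stage, no lot used before it occurs as $u_m$ in this block or in a later block of the stage.*

**Proof.** (a) By the definitions of $u_k$ and $v_k$, a counterexample requires that $k$ is late and $e_{w_k}<e_i\le E$, where $E$ is the current limit. Lot $i$ is then used at some phases $j<k$ and $r>k$.

We claim that $i$ is released by $k-q$. This is clear if $j\le k-q$. Otherwise $j$ is in the block of $k$ and $i=w_j$. If $j$ is late, then $i$ is released by $j-q$. If not, then $i=v_j$. In that case $i$ and $v_k$ are both alive at $j$ and at $k$, which forces $i=v_k$. The claim follows.

Now $w_k=v_m$ for some $m\ge k$ in the block. Lot $i$ cannot be alive at $m$, so $r<m$ and $i=w_r$. Phase $r$ is late, since otherwise $v_r=i$ would be released by $r-q$. But then $w_k$ is a candidate at $r$ with smaller emission than $i$, a contradiction.

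(b) The phases $m<k+q$ contribute at most $q$ lots. If $m\ge k+q$ and $w_m$ is used before $k$, then $w_m$ is released by $m-q$, so $m$ is late.

Suppose that two such phases $m<m'$ have $w_m\ne w_{m'}$. Lot $w_{m'}$ is a candidate at $m$, so $e_{w_m}<e_{w_{m'}}$. Hence $w_m$ is not a candidate at $m'$, and $w_m=v_r$ for some $m\le r<m'$. But $w_{m'}$ is alive and ecological at $r$ and has a larger emission, a contradiction.

(c) Let $[a,b]$ be the periods of the preceding block, and suppose that lot $i$ is a counterexample. It is released after $a$. Indeed, this follows from the choice of $b$ if that block has an owner, and otherwise no non-ecological lot is alive at $a$.

Hence $i=u_t$ for some $a<t\le b$, and the block has an owner $o\ne i$. As $o$ is alive at $t$, we have $e_i<e_o$. Since $i$ is still alive at $b$, this contradicts $u_b=o$. □

### 4.2. A planar decomposition

Choose $\eta>0$ such that no emission lies in any interval $(E_t,E_t+\eta]$. We draw a graph $\Gamma$ with straight edges, as follows.

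- Phase $k$, with limit $E$, has a *phase vertex* at $(k,E+\eta)$.
- Each lot $i$ used in phase $k$ has a vertex at $(k,e_i)$, joined to the phase vertex by a vertical edge.
- Consecutive vertices of the same lot are joined by a horizontal *lot edge*.
- Consecutive phase vertices of the same stage are joined by a horizontal *time edge*.

Lots of equal emission have disjoint spans. Together with Lemma 3(a), this shows that the drawing has no crossing. All degrees are at most 4. The *depth* of a face is the least number of edges that must be crossed to reach it from the unbounded face.

**Lemma 4.** *Every face of $\Gamma$ has depth at most $D=L(2q+7)$.*

**Proof.** Let $D_l$ be the largest depth of a face incident to a vertex of stages $l,\dots,L$, and let $D_{L+1}=0$. We prove that $D_l\le D_{l+1}+2q+7$.

Let $k$ be a phase of stage $l$, in a block $B$. Start at abscissa $k-1/2$, just below the height of its phase vertex. We are then in a face incident to that vertex. Move down until the first lot edge $\gamma$ whose right end is not in $B$. By Lemma 3(b), at most $q+1$ edges are crossed on the way. If there is no such $\gamma$, we reach the unbounded face. If $\gamma$ ends in a later stage, we are in a face of depth at most $D_{l+1}$.

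Otherwise, $\gamma$ ends at a phase $m$ of a later block $B'$ of the same stage. Let $k'$ be the first phase of $B'$. Follow the upper side of $\gamma$ to abscissa $k'-1/2$, which crosses nothing, and then move up.

Every lot edge met below the time edge belongs to a lot whose span ends before $m$, by Lemma 3(a). This lot is therefore used in $B'$, and Lemma 3(b) allows at most $q+1$ such lots. Next, cross the time edge. By Lemma 3(c), the first lot edge above it, if there is one, ends in a later stage. We are again in a face of depth at most $D_{l+1}$.

At most $2q+3$ edges have been crossed. Every face incident to a vertex of phase $k$ can be reached from the starting face with at most 4 crossings, which proves the inequality. □

**Theorem 1.** *For an instance of ULS-DC with $L$ stages and any $0<\varepsilon\le1/2$, a feasible solution of cost at most $1+\varepsilon$ times the optimum can be computed in time $(MT)^{O(L\varepsilon^{-1}\log(1/\varepsilon))}$.*

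**Proof.** Consider a connected component of $\Gamma$. Its faces also have depth at most $D$. Take a shortest-path tree of its dual graph, rooted at the unbounded face. By planar duality, the edges not crossed by this tree form a spanning tree of the component. Moreover, the cut defined by an edge of the spanning tree is dual to the cycle that this edge closes in the dual tree. Each such cut thus has at most $2D+1$ edges.

We now split the vertices of $\Gamma$ recursively. First, separate the components one at a time. Then root each spanning tree and, within each subtree, separate the child subtrees one at a time. As degrees are at most 4, every set obtained is left by at most $4(2D+1)$ edges of $\Gamma$.

Replace each set by the set $X$ of the periods of its phase vertices, and ignore the splits with an empty side. Along the horizon, membership in $X$ changes only at a leaving time edge or between two stages. The vertical and lot edges of a given lot form a connected subgraph, so each lot of $\partial X$ has a leaving edge of its own. Hence $X$ is a $K$-region with $|\partial X|\le K$, where

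$$K=4(2D+1)+L=O(Lq).$$

Finally, split each phase by removing its periods from left to right. The resulting sets are intervals that use at most two lots.

Only thresholds on $t$ have been needed. By Lemmas 1 and 2, the dynamic program finds a solution within a factor $(1-\varepsilon)^{-2}$ of the optimum in time $(MT)^{O(K)}$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. □

Blocks, phases and $\Gamma$ appear only in the analysis. The algorithm itself is the recursion (6)–(7).

## 5. Complexity of the ULS-DC problem with a constant limit

We now show that Theorem 1 cannot be improved to an FPTAS. The reduction passes through graphs that can be traversed with two stacks, $A$ and $B$.

A *schedule* is a sequence of steps in which each vertex is pushed once on one of the stacks and later popped. A step is one of the following:

- a push;
- a pop;
- a *test* of the top of $A$ against the top of $B$;
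- a pop together with a *test* of the popped vertex against the vertex just below it.

The graph of the schedule has one edge for each tested pair.

**Lemma 5.** *Minimum vertex cover is NP-hard on graphs given by a schedule.*

**Proof.** Vertex cover is NP-hard on planar graphs $J$ of maximum degree 3 [8]. Every planar graph of maximum degree at most 4 has a two-page book embedding, computable in polynomial time [5]. In such an embedding, the vertices lie on a line and each edge lies in one of two half-planes, $A$ and $B$, without crossings.

To *link* the two tops, push a new vertex on $A$, test it against the top of $B$, and pop it with a test. This joins the two tops by a path of length two. Scan the vertices $x$ of $J$ along the line, and do the following for each of them.

1. Push $x'$ on $B$.
2. Each edge of page $A$ that ends at $x$, taken innermost first, is on top of $A$. Test the two tops and pop it. Then push on $A$ each edge of page $A$ that starts at $x$, outermost first, and link the two tops after each push.
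3. Push $x''$ on $A$, link the two tops, and pop $x'$.
4. Repeat step 2 for page $B$ and stack $B$. Then pop $x''$.

Contracting both edges at a vertex of degree two with non-adjacent neighbors lowers the vertex cover number by exactly one. Doing so at every vertex created by a link turns the graph of the schedule into $J$. The two vertex cover numbers therefore differ by the number of links. □

**Theorem 2.** *ULS-DC is NP-hard and, unless P = NP, has no FPTAS. This holds even with a constant limit, no holding cost and two modes with time-dependent parameters.*

**Proof.** *Lots as lines.* Let $E_t=1$ and $h_t=0$. We represent lots by lines $s\mapsto\beta+\alpha s$ with nonzero integer slope $\alpha$. Translate all lines upward by a common amount so that every $\beta\ge0$, and take an integer $\Pi\ge\max\beta$. The lot of a line has

$$e=1-1/\alpha\ge0,\qquad p=\Pi+\beta/\alpha\ge0.$$

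Rising lines are ecological and falling lines are not.

We have $p+(\beta+\alpha s)(e-1)=\Pi-s$ for every $s$. If a falling and a rising line cross at abscissa $s$, their mix of emission 1 therefore costs $\Pi-s$ per unit. An ecological lot alone costs at least $\Pi$.

Let $X_t$ be the largest crossing abscissa of a falling and a rising line that are open and released by $t$. Our instance will ensure that $X_t\ge0$, so the best unit cost in period $t$ is $\Pi-X_t$. Equivalently, $X_t$ is the abscissa where the upper envelope of these falling lines meets the lower envelope of these rising lines. The translation does not change $X_t$, so we describe the lines before it.

*The instance.* Take a schedule with steps $1,\dots,N$, and use periods $0,\dots,N$. Let $\tau_x$ be the step at which $x$ is popped. Let $R(x)$ consist of $x$ and the vertices below it in its stack. Define

$$\ell_x(s)=-2N^2+\sum_{a\in R(x)}(\tau_a-s),\qquad\sigma=15N^2.$$

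- Period 0 releases two free lines through the origin, with slopes $\sigma$ and $-\sigma$. Here *free* means with zero setup cost. We may assume that all free lots are open.
- Pushing $x$ on $A$ releases the free line $\ell_x$ and the *improved* line $\ell_x+1/2$, with setup cost 1. For stack $B$, take the negatives of these two lines. We call all these lines *vertex lines*, and say that $x$ is *selected* if its improved line is open.
- A test of $x$ against $y$ at step $t$ has demand $4\sigma$ and releases two *probes*, each with setup cost $\sigma$. The probe of $x$ meets the improved line of $x$ at abscissa $t$. Its slope is $\sigma$ if $x$ is on $A$, and $-\sigma$ otherwise. The probe of $y$ is defined in the same way.

All other demands are zero. A pop without a test releases copies of the two initial lines, which changes nothing.

*The envelopes at a test.* On $[0,N+1]$, falling vertex lines take values in $[-3N^2,0)$ and rising vertex lines take values in $(0,3N^2]$. Consider a test at step $t$. For $s\ge t-1/2$, the earlier probes and the initial lines are below $-3N^2$ if they fall, and above $3N^2$ if they rise.

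A vertex $a$ popped before $t$ has $\tau_a-t\le-1$. A vertex in a stack has $\tau_a-t\ge1$, unless it is popped at $t$. Consequently, if $x$ is the top of a stack and $x^*\ne x$ has already been pushed on that stack, then

$$\ell_{x^*}(t)\le\ell_x(t)-1.\tag{10}$$

The only exception occurs when $x$ is popped at $t$ and $x^*$ is just below it. In that case $\ell_{x^*}(t)=\ell_x(t)$.

*The cost of a test.* Define the *loss* of the test of $x$ against $y$ as $4\sigma(t-X_t)$ plus the setup costs of its open probes.

- Suppose that no probe is open. At $t-1/2$, all open falling lines are negative and all open rising lines are positive. Hence $X_t\le t-1/2$, and the loss is at least $2\sigma$.
- Suppose that both probes are open. As $\sigma/5=3N^2$, the same separation holds weakly at $t+1/5$. The loss is at least $2\sigma-4\sigma/5\ge\sigma+1$.
- Suppose that exactly one probe is open. By symmetry, let it be the probe of $x$, with $x$ on $A$. Its value at $t$ is $\ell_x(t)+1/2$. By (10), $X_t\le t$, with equality if $x$ is selected. If neither $x$ nor $y$ is selected, every open falling line is at most $\ell_x(t)$ at $t$. At $t-1/(4\sigma)$, the probe has value $\ell_x(t)+1/4$. No open falling line exceeds this value there, since vertex lines have slope at most $N$ in absolute value. Then $X_t\le t-1/(4\sigma)$.

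The loss is thus always at least $\sigma$, and at least $\sigma+1$ if neither vertex is selected. If one of them is selected, opening its probe alone gives a loss of exactly $\sigma$.

For any set of selected vertices, its size plus the number of uncovered edges is at least the vertex cover number $\nu$ of the graph. The optimal cost is therefore

$$\nu+\sum_{\text{tests }t}\bigl(4\sigma(\Pi-t)+\sigma\bigr).$$

The translation and $\Pi$ can be chosen polynomially bounded in $N$, so this cost is a polynomially bounded integer. An FPTAS would determine it exactly in polynomial time. Lemma 5 concludes the proof. □

## 6. The ULS-DC problem with arbitrary limits

Without a bound on the number of stages, Lemma 4 is of no help. We keep the optimal assignment $P_t=\{u_t,v_t\}$, and instead let the dynamic program pay a small share of the setups more than once.

We use the planar separator theorem [11]. It states that the vertices of a planar graph with $n$ vertices and nonnegative vertex weights can be divided into three sets $\mathcal A$, $\mathcal B$ and $\mathcal C$ with the following properties. No edge joins $\mathcal A$ to $\mathcal B$, each of these two sets has at most two thirds of the weight, and $|\mathcal C|=O(\sqrt n)$.

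**Lemma 6.** *Let $X$ contain at least two periods, let $r\ge1$, and give the lots of $U(X)$ nonnegative weights $\varphi_i$ of total $\Phi$. There exist an $O(\sqrt r)$-region $Y$ and a set $Z\subseteq U(X)$ of $O(\sqrt r)$ lots of positive weight such that:*

(a) *$X\cap Y$ and $X\setminus Y$ each contain at most $2|X|/3$ periods;*

(b) *the lots outside $Z$ that are used in both sets have total weight $O(\Phi\log T/\sqrt r)$.*

**Proof.** Draw each $t\in X$ as the point $(t,E_t+\eta)$, with $\eta$ as in Section 4.2. Draw each lot of $U(X)$ as a horizontal segment at height $e_i$, from its first to its last use in $X$. Extend each end by less than $1/2$, so that all endpoints have distinct non-integer abscissas. By Property 1, the segments are disjoint, and the vertical link from a point to a segment that it uses crosses no other segment.

Mark each segment independently with probability $\min\{1,r\varphi_i/\Phi\}$, or mark none if $\Phi=0$. There are at most $2T$ segments, so vertical intervals meet at most $24T^3$ distinct nonempty sets of them. A set of weight greater than

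$$\theta=(\Phi/r)\ln(100T^3)$$

has no mark with probability at most $1/(100T^3)$. More than $2r$ marks occur with probability at most $1/2$. We can therefore fix at most $2r$ marks such that every vertical interval that avoids the marked segments meets a weight of at most $\theta$.

From each endpoint of a marked segment, draw a *wall* upward and a wall downward, up to the next marked segment or to infinity. The marked segments and the walls divide the plane into $O(r)$ rectangular cells, each bordered by at most four walls. Apply the separator theorem to the planar graph in which two cells are adjacent if they share a wall. The weight of a cell is its number of points.

List the points of $\mathcal A$ first, then those of $\mathcal C$, cell by cell and from left to right within a cell, and then those of $\mathcal B$. Some prefix of this list contains all points of $\mathcal A$, none of $\mathcal B$, and between $|X|/3$ and $2|X|/3$ points in total. After adding at most one wall inside a cell of $\mathcal C$, this prefix is the set of points in a union of cells. Only $O(\sqrt r)$ walls lie on the boundary of this union.

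Along a horizontal line that avoids the segments, membership in the union changes only at these boundary walls. Their abscissas and end heights therefore define an $O(\sqrt r)$-region $Y$ that satisfies (a).

Let $Z$ consist of the marked lots that touch a boundary wall, and consider a lot used on both sides. If it is marked, walking around its segment leads from a cell inside the union to a cell outside. Thus it touches a boundary wall and belongs to $Z$. If it is unmarked, its segment crosses a boundary wall, because its vertical links stay within cells. Each wall meets a weight of at most $\theta$, which gives (b). □

**Theorem 3.** *For ULS-DC with arbitrary limits and any $0<\varepsilon\le1$, the dynamic program with a suitable $K=O(\varepsilon^{-1}\log^3T)$ returns a feasible solution of cost at most $1+\varepsilon$ times the optimum. For fixed $\varepsilon$, its running time is quasi-polynomial.*

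**Proof.** Assume that $T\ge2$, and let $\Delta=\lceil\log_{3/2}T\rceil$ and $\delta=\varepsilon/(2\Delta)$. Choose $r$ with $\sqrt r=O(\varepsilon^{-1}\log^2T)$ such that the bound in Lemma 6(b) is at most $\delta\Phi$.

Start from $(\mathcal T,\emptyset)$. Given $(X,W)$ with $|X|\ge2$, apply Lemma 6 with $\varphi_i=f_i$ outside $W$ and $\varphi_i=0$ on $W$. Continue with the states $(X\cap Y,W\cup Z)$ and $(X\setminus Y,W\cup Z)$. The recursion has depth at most $\Delta$, so all its states are admissible for some $K=O(\Delta\sqrt r)$.

Let $\omega(X)=f(U(X)\setminus W)$, where $W$ is the set paired with $X$. By Lemma 6(b), the two parts $X_1$ and $X_2$ of $X$ satisfy

$$f(Z)+\omega(X_1)+\omega(X_2)\le(1+\delta)\,\omega(X).$$

By induction with (6) and (7), a state at height $j$ in the recursion satisfies $G(X,W)\le(1+\delta)^j\omega(X)+C(X)$. The theorem follows from $(1+\delta)^\Delta\le1+\varepsilon$. □

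## 7. Conclusion and further research directions

A limit on each delivery guarantees the footprint that the customer sees, while still allowing compensation between lots of different periods. When the limit changes a bounded number of times, we showed that the problem has a PTAS and, unless P = NP, no FPTAS. For arbitrary limits, including storage emissions and customer-specific limits, we obtained a quasi-polynomial scheme.

We do not know whether a PTAS exists for an unbounded number of stages, even when the limit is non-increasing. Our hardness proof uses time-dependent modes, so the exact complexity with stationary modes is also open. Finally, the exponents of our schemes are too large for direct use. It would be useful to know how well the recursion (6)–(7) performs for small values of $K$.
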